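\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\vals}{\mathbf{v}}
\newcommand{\bids}{\mathbf{b}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tvs}{\tilde{\mathbf{v}}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\EFO}{EFO}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\OPE}{OPE}
\newcommand{\prob}[1]{\mathbf{Pr}\!\left[#1\right]}
\newcommand{\expect}[1]{\mathbf{E}\!\left[#1\right]}

\begin{document}

\title{\Large Profit Extraction Beyond the Envy-Free Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much expected revenue can an incentive compatible, individually
rational auction guarantee if it knows only that the sorted values
pointwise dominate a given target?  The profit extractor of
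\citet{HH12a}, on which the biased sampling auction is built, guarantees
the envy-free revenue of the target.  We show that this is not optimal.
For digital goods we determine the optimal guarantee for every target: it
is a ratio of the volumes of two polytopes, and random prices attain it.
With $n$ agents it can be $2n/(n+1)$ times the envy-free revenue.  No larger
factor is possible in any digital goods, multi-unit, position, or matroid
permutation environment, and no factor above $9/4$ is possible in any
downward-closed permutation environment.
\end{abstract}

A seller without a prior can first estimate her market and then try to
collect what the estimate promises.  A mechanism for the second task is
called a \emph{profit extractor}.  Much work on prior-free auctions has gone
into improving the estimate.  This note fixes the estimate and asks how much
it is worth.

The usual yardstick is the \emph{envy-free revenue} $\EFO$ of \citet{HY11},
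the most that can be earned from a feasible outcome in which no agent wants
to trade places with another.  It is studied in \emph{downward-closed
permutation environments}, where any winner may be turned away and the
agents' roles in the feasibility constraint are assigned at random.  For
digital goods, where every set of agents can be served, it is the revenue
of the best single price.

\citet{FGHK02} combined sampling with an extractor for digital goods whose
target is a number.  In downward-closed environments the target is a
profile $\tvs=(\tv_1\ge\dots\ge\tv_n)$.  Write $\vals\succeq\tvs$, and say
that $\vals$ \emph{dominates} $\tvs$, if for every $j$ the $j$th highest
value in $\vals$ is at least $\tv_j$.  \citet{HH12b} observed that a biased
coin splits the agents into a market and a sample so that, with constant
probability, the market dominates the sample.  \citet{DHH13} and
\citet{CGL15} refined their auction to approximation factors of $7.5$ and
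$6.51$.  In each of these auctions, dominance is turned into revenue at the
rate given by the following lemma.

\begin{lemma}[\citealp{HH12a}]\label{l:HH}
In a downward-closed permutation environment, every target $\tvs$ has an
incentive compatible mechanism that earns at least $\EFO(\tvs)$ when
$\vals\succeq\tvs$ and serves nobody when $\vals\not\succeq\tvs$.
\end{lemma}

Is this guarantee the best possible?  That is, how large is
\[
  \OPT(\tvs)=\sup_{\text{mechanisms}}\ \inf_{\vals\succeq\tvs}\
  (\text{expected revenue on }\vals)\,?
\]
An envy-free mechanism cannot beat Lemma~\ref{l:HH}, because the true
profile may be $\tvs$ itself.  Other mechanisms can.  Take a digital good,
two agents, and $\tvs=(2,1)$, so that $\EFO(\tvs)=2$.  An agent whose rival
bids in $[1,2)$ is offered price $2$.  An agent whose rival bids at least
$2$ is offered price $1$ with probability $2/3$ and price $2$ otherwise.
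The expected revenue is $8/3$ on every dominating profile.

Theorem~\ref{t:digital} below gives $\OPT(\tvs)$ exactly for digital goods.
Theorem~\ref{t:general} shows that the supremum of $\OPT/\EFO$ is exactly
$2$ over matroid permutation and position environments, and lies between
$2$ and $9/4$ over downward-closed permutation environments.  These are
results about the extraction step; we do not claim a better approximation
factor for the sampling auction.

The closest earlier work is by \citet{CGL14}.  They show that a monotone
benchmark for digital goods is attainable if and only if it satisfies one
inequality for each upward-closed set of profiles, weighted by the
equal-revenue distribution.  Our digital goods result identifies the binding
set for the dominance promise, by a correlation inequality.
\citet{GHKSW06} show that a digital goods auction whose prices favor higher
bidders cannot beat the best single price.  \citet{TW14} note that a seller
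of a digital good who knows the multiset of values \emph{exactly} can
extract their sum.  For the target $(1,\frac12,\dots,\frac1n)$ this sum is
about $\ln n$, Lemma~\ref{l:HH} gives $1$, and we show that
$\OPT=2n/(n+1)$.

Following \citet{DHH13}, we describe an environment by its set
$\X\subseteq[0,1]^n$ of feasible vectors of service probabilities, and
assume only that $\X$ is compact, convex, symmetric, and downward closed.
This covers all downward-closed permutation environments.  The environment
is \emph{ordinal} if a single non-increasing $\mathbf w\in\X$ maximizes
$\sum_j\alpha_jx_j$ over $\X$ for all $\alpha_1\ge\dots\ge\alpha_n\ge0$.
Digital goods, multi-unit, position, and matroid permutation environments
are ordinal.  A \emph{mechanism} maps bids to service probabilities
$\mathbf x(\vals)\in\X$ and expected payments.  It must be incentive
compatible and individually rational for each agent, whatever the others
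bid, in expectation over its coins and the permutation.  Targets are sorted,
while actual profiles are indexed by the agents' names.

Let $R$ be the least concave non-decreasing function on $[0,n]$ lying above
the origin and the points $(k,k\tv_k)$.  We use the formulas of \citet{HY11},
\begin{equation}\label{e:efo}
  \EFO(\tvs)=\max_{\mathbf x}\sum_{k=1}^n(x_k-x_{k+1})\,k\tv_k
            =\max_{\mathbf x}\sum_{k=1}^n(x_k-x_{k+1})\,R(k),
\end{equation}
where $\mathbf x$ ranges over the non-increasing vectors in $\X$ and
$x_{n+1}=0$.

Our upper bounds draw the values independently and condition on dominance.
This correlates the agents.  However, given the other values, it only
truncates an agent's distribution from below, so the virtual values of
\citet{M81} do not change.

\begin{lemma}\label{l:virtual}
Let $z_1\ge\dots\ge z_d>0$ and $0=q_0<q_1<\dots<q_d$.  Give each agent $i$
an independent label $\pi_i\in\{1,\dots,d\}$, equal to $t$ with probability
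proportional to $q_t-q_{t-1}$, and condition on a non-empty event that is
preserved by decreasing any label.  Let $v_i=z_{\pi_i}$.  The expected
revenue of any mechanism is at most
$\expect{\sum_i\psi_{\pi_i}x_i(\vals)}$, where $\psi_1=z_1$ and
$\psi_t=(q_tz_t-q_{t-1}z_{t-1})/(q_t-q_{t-1})$ for $t\ge2$.
\end{lemma}

\begin{proof}
Fix the labels of all agents but one.  Her possible labels are $1,\dots,k$
for some $k$, with weights $q_t-q_{t-1}$.  Let $x_t$, $p_t$, and
$u_t=z_tx_t-p_t$ be her allocation, payment, and utility at label $t$.
Incentive compatibility gives $u_{t-1}-u_t\ge(z_{t-1}-z_t)x_t$, and
individual rationality gives $u_k\ge0$.  Summing by parts,
\[
  \sum_{t=1}^k(q_t-q_{t-1})u_t
  =q_ku_k+\sum_{t=2}^kq_{t-1}(u_{t-1}-u_t)
  \ge\sum_{t=2}^kq_{t-1}(z_{t-1}-z_t)x_t .
\]
This rearranges to
$\sum_{t\le k}(q_t-q_{t-1})p_t\le\sum_{t\le k}(q_t-q_{t-1})\psi_tx_t$.
Average over the other labels and sum over the agents.
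\end{proof}

We begin with digital goods and a target whose entries are positive.  Let
$V=\{z_1>\dots>z_d\}$ be the set of its distinct entries, and let
$U=\{\vals\in V^n:\vals\succeq\tvs\}$.  Put $\mu(z_1)=1/z_1$ and
$\mu(z_t)=1/z_t-1/z_{t-1}$ for $t\ge2$, and extend $\mu$ to tuples as a
product measure.  Draw $\vals\in V^n$ with probability proportional to
$\mu(\vals)$.  The values are then independent and equal-revenue:
$\prob{v_i\ge z}=\tv_n/z$ for $z\in V$.  With $N$ the number of agents of
value $\tv_1$, define
\begin{equation}\label{e:G}
  G(\tvs)=\tv_1\,\expect{N\mid\vals\in U}
  =n\tv_n\cdot\frac{\prob{\vals\succeq\tvs\mid v_1=\tv_1}}
                   {\prob{\vals\succeq\tvs}} .
\end{equation}
The two expressions agree by Bayes' rule.  The second compares the chance
of dominance with and without a head start of one agent.

This quantity is easy to compute.  Let $a_j=1/\tv_j$ and let
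\[
  P(a_1,\dots,a_n)=\int_0^{a_1}\!\!\int_{u_1}^{a_2}\!\!\cdots
  \int_{u_{n-1}}^{a_n}du_n\cdots du_1
\]
be the volume of $\{0\le u_1\le\dots\le u_n:u_j\le a_j\text{ for all }j\}$,
the polytope studied by \citet{SP02}; the empty list has $P=1$.  We can
generate $v_i$ by taking the reciprocal of a uniform point of $(0,a_n]$ and
rounding it down to $V$.  The denominator in \eqref{e:G} is therefore
$n!\,P(a_1,\dots,a_n)/a_n^n$, and the numerator is
$(n-1)!\,P(a_2,\dots,a_n)/a_n^{n-1}$.  Hence
\begin{equation}\label{e:volume}
  G(\tvs)=\frac{P(1/\tv_2,\dots,1/\tv_n)}{P(1/\tv_1,\dots,1/\tv_n)} .
\end{equation}

The next lemma says that an adversary gains nothing by conditioning on more
than dominance.

\begin{lemma}\label{l:fkg}
If $D\subseteq U$ is non-empty, symmetric, and closed under raising values
within $V$, then $\tv_1\,\expect{N\mid\vals\in D}\ge G(\tvs)$.
\end{lemma}

\begin{proof}
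Let $C_t$ count the agents with value at least $z_t$.  Given $\vals\in U$,
the vector $C$ ranges over the integer vectors with
$0=C_0\le C_1\le\dots\le C_d=n$ and $C_t\ge|\{j:\tv_j\ge z_t\}|$ for
$t\ge1$.  These form a distributive lattice under coordinatewise maximum
and minimum.  The probability $\nu(C)$ is proportional to
$\prod_t\mu(z_t)^{m_t}/m_t!$, where $m_t=C_t-C_{t-1}$.

For two such vectors $C$ and $C'$, the $t$th increments of $C\vee C'$ and
$C\wedge C'$ lie between $m_t$ and $m'_t$ and sum to $m_t+m'_t$.  Since the
factorial is log-convex,
$\nu(C\vee C')\,\nu(C\wedge C')\ge\nu(C)\,\nu(C')$.  Under this condition,
any two non-decreasing functions on a finite distributive lattice are
non-negatively correlated \citep{FKG71}.  Both $N=C_1$ and the indicator of
$D$ are non-decreasing functions of $C$.
\end{proof}

We now divide the amount $G(\tvs)$ among the agents.  Below, $s(z,\bids)$
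will be the expected payment of an agent with value $z$ when the others bid
$\bids$.  The constraints on $s$ are those of the linear system of
\citet{CGL14}, and Lemma~\ref{l:fkg} verifies their criterion for symmetric
sets.  We give a direct proof of existence, by a fixed point argument in
the spirit of matrix scaling \citep{S64}.

\begin{lemma}\label{l:shares}
There is a function $s:V\times V^{n-1}\to[0,\infty)$ such that
\begin{enumerate}
\item\label{i:mono} $s(z,\bids)$ is non-decreasing in $z$, symmetric in
  $\bids$, and zero if $(z,\bids)\notin U$;
\item\label{i:budget} $\sum_{z\in V}\mu(z)\,s(z,\bids)\le1$ for every
  $\bids$; and
\item\label{i:total} $\sum_is(v_i,\vals_{-i})=G(\tvs)$ for every
  $\vals\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\top=(z_1,\dots,z_1)$.  Let $K$ be the set of symmetric, coordinatewise
non-decreasing functions $g:V^n\to[0,1]$ that vanish off $U$ and have
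$g(\top)=1$.  It is compact and convex, and it contains the indicator
$\mathbf 1_U$.  For $g\in K$ define
\[
  Z_g(\bids)=\sum_{z\in V}\mu(z)\,g(z,\bids),\qquad
  Tg(\vals)=\mathbf 1_U(\vals)\Big(\sum_i\frac1{Z_g(\vals_{-i})}\Big)^{-1},
\]
with $Tg(\vals)=0$ if some $Z_g(\vals_{-i})$ is zero.  The function $Tg$ is
symmetric and non-decreasing, it depends continuously on $g$, and
$Tg(\top)\ge1/(nz_1)$.  So for each $\epsilon>0$ the map
$g\mapsto(Tg+\epsilon\mathbf 1_U)/(Tg(\top)+\epsilon)$ sends $K$
continuously to itself.  Brouwer's theorem gives $g_\epsilon\in K$ and
$0<\gamma_\epsilon\le nz_1$ with
\[
  g_\epsilon=\gamma_\epsilon\,(Tg_\epsilon+\epsilon\mathbf 1_U).
\]
Put $s_\epsilon(z,\bids)=g_\epsilon(z,\bids)/Z_{g_\epsilon}(\bids)$, reading
$0/0$ as $0$.  This function satisfies parts~\ref{i:mono}
and~\ref{i:budget}, and in particular is bounded independently of
$\epsilon$.  Because $g_\epsilon$ is positive on $U$, every $\vals\in U$ has
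\[
  \sum_is_\epsilon(v_i,\vals_{-i})
  =g_\epsilon(\vals)/Tg_\epsilon(\vals)\ge\gamma_\epsilon .
\]
Let $\epsilon\to0$ along a sequence on which
$(g_\epsilon,\gamma_\epsilon,s_\epsilon)$ converges, say to $(g,\gamma,s)$.
Then $g\in K$ and $g=\gamma\,Tg$.  The function $s$ satisfies
parts~\ref{i:mono} and~\ref{i:budget}, and
$\sum_is(v_i,\vals_{-i})\ge\gamma$ on all of $U$.

To bound $\gamma$, let $D=\{\vals:g(\vals)>0\}$, a set to which
Lemma~\ref{l:fkg} applies.  On $D$ we have
$\gamma=\sum_ig(\vals)/Z_g(\vals_{-i})$.  Multiply by $\mu(\vals)$ and sum
over $D$, summing the $i$th term over $v_i$ first.  Since $Z_g(\bids)>0$
exactly when $(z_1,\bids)\in D$, we get
\[
  \gamma\,\mu(D)=\sum_i\mu\{\vals_{-i}:(z_1,\vals_{-i})\in D\}
  =z_1\sum_i\mu\{\vals\in D:v_i=z_1\}.
\]
Thus $\gamma=\tv_1\expect{N\mid\vals\in D}\ge G(\tvs)$, and the total in
part~\ref{i:total} is at least $G(\tvs)$ throughout $U$.  The same summation
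over $U$, using part~\ref{i:budget}, gives
\[
  \sum_{\vals\in U}\mu(\vals)\sum_is(v_i,\vals_{-i})
  \le z_1\sum_i\mu\{\vals\in U:v_i=z_1\}=G(\tvs)\,\mu(U).
\]
So the total equals $G(\tvs)$ throughout $U$.
\end{proof}

These payments can be collected with take-it-or-leave-it
offers.\footnote{By symmetry, a suitable $s$ can be found from a linear
program of size $n^{O(d)}$.  We do not know a polynomial-time implementation
when the number $d$ of distinct target values is unbounded.}

\begin{definition}[$\OPE_{\tvs}$]
The \emph{optimal profit extractor} for a digital good and a positive
target $\tvs$ fixes a function $s$ as in Lemma~\ref{l:shares} and treats
each agent $i$ as follows.
\begin{enumerate}
\item If another agent bids less than $\tv_n$, reject $i$.  Otherwise round
  the other bids down to $V$ and call the result $\bids$.
\item\label{s:offer} Offer her price $z_t$ with probability
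  $\big(s(z_t,\bids)-s(z_{t+1},\bids)\big)/z_t$ for $t=1,\dots,d$, where
  $s(z_{d+1},\bids)$ means $0$.  With the remaining probability, reject her.
\item Serve her at the offered price if her bid is at least that price.
\end{enumerate}
\end{definition}

\begin{lemma}[Incentive Compatibility and Revenue]\label{l:ope}
$\OPE_{\tvs}$ is incentive compatible and individually rational for every
outcome of its coins.  Its expected revenue is exactly $G(\tvs)$ if
$\vals\succeq\tvs$, and otherwise it serves nobody.
\end{lemma}

\begin{proof}
The probabilities in Step~\ref{s:offer} are non-negative and sum to
$\sum_z\mu(z)s(z,\bids)\le1$.  No agent's offer depends on her own bid,
which gives the first claim.  If some bid is below $\tv_n$, then dominance
fails, that agent can afford no offer, and the others are rejected.
Otherwise rounding does not affect dominance, and an agent with rounded
value $z$ pays $s(z,\bids)$ in expectation.  These payments total $G(\tvs)$
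under dominance.  Without dominance they are all zero, and since prices are
positive, nobody is served.
\end{proof}

The improvement carries over to other environments.  Write
$G_k=G(\tv_1,\dots,\tv_k)$.  We show that $G_k$ can take the place of
$k\tv_k$ in \eqref{e:efo}, using the standard restriction to the $k$ highest
bidders \citep{GHKSW06} and a mixture over $k$ \citep{HY11}.

\begin{lemma}\label{l:lift}
For any environment, positive target $\tvs$, and non-increasing
$\mathbf x\in\X$, there is a mechanism that earns at least
$\sum_k(x_k-x_{k+1})G_k$ if $\vals\succeq\tvs$ and otherwise serves
nobody.\footnote{As our model allows, this mechanism is incentive compatible
in expectation over the permutation.  The extractor of Lemma~\ref{l:HH} is
incentive compatible for each permutation separately.}  Moreover
$G_k\ge k\tv_k$, with strict inequality if $\tv_k<\tv_1$.  Hence
$\OPT(\tvs)>\EFO(\tvs)$ whenever an envy-free optimal outcome for $\tvs$
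serves an agent of value below $\tv_1$ with positive probability.
\end{lemma}

\begin{proof}
Rank the agents by bid, breaking ties by name.  For a fixed $k$, draw an
offer for each agent by applying $\OPE_{(\tv_1,\dots,\tv_k)}$ to the $k-1$
highest bids of the others.  She wins if she can afford the offer, she is
among the top $k$, and $\vals\succeq\tvs$.  Raising her bid preserves all
three conditions, so charging each winner the infimum of her winning bids
is incentive compatible and individually rational.  This charge is at least
the offered price.  Under dominance the top $k$ bids dominate
$(\tv_1,\dots,\tv_k)$, so by Lemma~\ref{l:ope} the expected revenue is at
least $G_k$.

Combine the service probabilities and payments of these rules with weights
$x_k-x_{k+1}$.  The agent of rank $j$ is served with probability at most
$\sum_{k\ge j}(x_k-x_{k+1})=x_j$.  The combined allocation therefore lies in
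$\X$, which proves the first claim.

For the second, apply \eqref{e:G} with $k$ agents.  Raising $v_1$ to $\tv_1$
never destroys dominance, so the ratio of probabilities is at least $1$.
If $\tv_k<\tv_1$, it creates dominance on the profile
$(\tv_k,\tv_2,\dots,\tv_k)$, so the ratio exceeds $1$.  For the last claim,
take the given optimal $\mathbf x$ in the first formula of \eqref{e:efo}.
It has $x_k>x_{k+1}$ for some $k$ with $\tv_k<\tv_1$.
\end{proof}

\begin{theorem}\label{t:digital}
For digital goods and any positive target,\footnote{Zero entries can be
deleted: if exactly $k\ge1$ entries are positive, then $\OPT(\tvs)=G_k$.
For the upper bound, fix $n-k$ agents at value zero.  For the lower bound,
use the rule for this $k$ from the proof of Lemma~\ref{l:lift}.}
\[
  \OPT(\tvs)=G(\tvs)
  =\frac{P(1/\tv_2,\dots,1/\tv_n)}{P(1/\tv_1,\dots,1/\tv_n)},
\]
and $\OPE_{\tvs}$ attains this guarantee.  It is strictly larger than
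$\EFO(\tvs)$ unless all entries of $\tvs$ are equal.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:virtual} with $q_t=1/z_t$ and the event $\vals\in U$.
Then $\psi_1=\tv_1$ and all other $\psi_t$ are zero.  On this distribution
over dominating profiles, no mechanism averages more than
$\tv_1\expect{N\mid\vals\in U}=G(\tvs)$.  Lemma~\ref{l:ope} matches the
bound, and \eqref{e:volume} gives the formula.

Suppose that $\tv_1>\tv_n$, and let $\EFO(\tvs)=k\tv_k$.  If $\tv_k<\tv_1$,
the inequality is strict by Lemma~\ref{l:lift}.  Otherwise $k<n$, and on $U$
we have $N\ge k$ always and $N=n$ with positive probability, so
$G(\tvs)>k\tv_1$.
\end{proof}

It remains to see how large the improvement can be.  Call
$\pi\in\{1,\dots,n\}^n$ a \emph{parking function} if
$N_m=|\{i:\pi_i\le m\}|$ is at least $m$ for every $m\le n$.  For the target
$\tv_j=1/j$, the measure $\mu$ is uniform and $U$ consists of the profiles
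$v_i=1/\pi_i$ with $\pi$ a parking function.  We will use the same labels
against every target.  The estimates we need come from a ruin analysis of a
random walk without drift.  The counts and the random walk representation
in the proof are classical; see, e.g., \citet{CM01} and \citet{DH17}.

\begin{lemma}\label{l:parking}
For a uniformly random parking function and $1\le m\le n$,
\begin{enumerate}
\item\label{i:linear} $\expect{N_m}\le\frac{2n}{n+1}\,m$, with equality for
  $m=1$; and
\item\label{i:root} $\expect{N_m-m}\le\sqrt{3m-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~\ref{i:linear} we recall Pollak's argument.  Let $j\le n$ cars each
name one of $n+1$ spots on a circle and, in turn, take the first free spot
from there on.  By rotational symmetry, spot $n+1$ stays empty for
$(n+1-j)(n+1)^{j-1}$ of the lists of names.  For $j=n$ these lists are the
parking functions.  For $j=n-1$ they are the lists that become parking
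functions when a $1$ is prepended.  Thus $\prob{\pi_1=1}=2/(n+1)$.  Changing
$\pi_1$ to $1$ preserves the parking property, so no other label is more
likely.  Now sum over agents and labels.

For part~\ref{i:root}, let $\xi_1,\xi_2,\dots$ be independent Poisson
variables of mean $1$.  Start a walk at $Y_0=1$ with steps $\xi_j-1$, and
freeze it at the time $\tau$ when it first reaches $0$.  The event
$\tau=n+1$ says that $\xi_1+\dots+\xi_j\ge j$ for all $j\le n$ and
$\xi_1+\dots+\xi_{n+1}=n$.  Given this event, $(\xi_1,\dots,\xi_n)$ has
probability proportional to $\prod_j1/\xi_j!$, as do the label counts of a
uniform parking function.  So $N_m-m+1$ is distributed as $Y_m$ given
$\tau=n+1$.

Put $r=n+1-m$.  By the hitting time theorem \citep[see][]{HK08}, a walk
started at $y\ge1$ is ruined after exactly $r$ steps with probability
$y\,h(y)$, where $h(y)=\frac1r\prob{\mathrm{Poisson}(r)=r-y}$.  The function
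$h$ is non-increasing for $y\ge0$.  The frozen walk is a martingale, so
$\expect{Y_m}=1$, and weighting outcomes by $Y_m$ gives a probability
measure.  Under that measure $Y_m$ and the non-increasing function $h(Y_m)$
have non-positive covariance.  Therefore
\[
  \expect{N_m-m+1}
  =\frac{\expect{Y_m^2\,h(Y_m)}}{\expect{Y_m\,h(Y_m)}}
  \le\expect{Y_m^2}.
\]
Let $S=\sum_{j=0}^{m-1}\prob{Y_j>0}$.  A step has mean $0$, and its second
and third moments are $1$.  Adding up the steps gives $\expect{Y_m^2}=1+S$
and $\expect{Y_m^3}=1+3m+S$.  In particular $\expect{N_m-m}\le S$.  The
Cauchy--Schwarz inequality $\expect{Y_m^2}^2\le\expect{Y_m}\expect{Y_m^3}$
reads $S^2+S\le3m$.  If $m=1$, then $S=1$.  If $m\ge2$, then either
$S\le2\le\sqrt{3m-2}$, or $S>2$ and $S^2\le3m-2$.
\end{proof}

\begin{theorem}\label{t:general}
For any downward-closed permutation environment (indeed, any $\X$ as above)
and any non-negative target,
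\[
  \OPT(\tvs)\le\tfrac94\,\EFO(\tvs).
\]
In ordinal environments with $n$ agents,
$\OPT(\tvs)\le\frac{2n}{n+1}\EFO(\tvs)$.  For every $n$, the latter bound
holds with equality for digital goods and
$\tvs=(1,\frac12,\dots,\frac1n)$.
\end{theorem}

\begin{proof}
The target $\tv_j=1/j$ has $\EFO(\tvs)=1$ for digital goods, and
Theorem~\ref{t:digital} and Lemma~\ref{l:parking} give
$\OPT(\tvs)=\expect{N_1}=2n/(n+1)$.

For the upper bounds assume $\tv_1>0$, since no mechanism earns a positive
amount on the zero profile.  Let $\phi_j=R(j)-R(j-1)$, $\phi_{n+1}=0$, and
$c_m=\phi_m-\phi_{m+1}\ge0$.  The numbers $z_j=R(j)/j$ are positive and
non-increasing, and $z_j\ge\tv_j$.  Draw a uniform parking function $\pi$
and set $v_i=z_{\pi_i}$.  The $j$th smallest label is at most $j$, so
$\vals\succeq\tvs$.  Lemma~\ref{l:virtual} applies with $q_j=j$ and
$\psi_j=\phi_j$.

Let $R_\pi(k)$ be the sum of the $k$ largest of the numbers $\phi_{\pi_i}$.
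Since $\phi_j=\sum_{m\ge j}c_m$,
\[
  R(k)=\sum_mc_m\min(m,k),\qquad R_\pi(k)=\sum_mc_m\min(N_m,k).
\]
Sorting the allocation and summing by parts in Lemma~\ref{l:virtual} gives
\begin{equation}\label{e:upper}
  \OPT(\tvs)\le\expect{\max_{\mathbf x}\sum_k(x_k-x_{k+1})R_\pi(k)},
\end{equation}
where the maximum is over non-increasing $\mathbf x\in\X$.

In an ordinal environment the same vector $\mathbf w$ attains the maximum
for every $\pi$.  By part~\ref{i:linear} of Lemma~\ref{l:parking},
\[
  \expect{R_\pi(k)}\le\sum_mc_m\min(\expect{N_m},k)\le\tfrac{2n}{n+1}R(k),
\]
and the bound follows from \eqref{e:efo}.

In a general environment the maximizer depends on $\pi$, so we need a bound
that holds for all $k$ at once.  Because $N_m\ge m$, the terms with $m\ge k$
contribute equally to $R_\pi(k)$ and $R(k)$.  For $m<k$ we have
$R(k)\ge R(m+1)$.  Hence, for every $k$,
\[
  \frac{R_\pi(k)}{R(k)}\le1+\sum_{m=1}^{n-1}\frac{c_m\,(N_m-m)}{R(m+1)} .
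\]
Let $\sigma_m=\sqrt{3m-2}$.  By \eqref{e:efo}, \eqref{e:upper}, and
part~\ref{i:root} of Lemma~\ref{l:parking},
\[
  \OPT(\tvs)\le(1+A)\EFO(\tvs),\qquad\text{where}\quad
  A=\sum_{m=1}^{n-1}\frac{\sigma_mc_m}{R(m+1)} .
\]
We show that $A\le5/4$.  The ratios $e_m=\phi_m/R(m)$ satisfy
$1=e_1\ge e_2\ge\dots\ge e_n\ge0$.  From $R(m)/R(m+1)=1-e_{m+1}$ we get
$c_m/R(m+1)=e_m-e_{m+1}-e_me_{m+1}$.  Regrouping,
\[
  A=1-\sigma_ne_n
   +\sum_{m=2}^ne_m\big(\sigma_m-\sigma_{m-1}-\sigma_{m-1}e_{m-1}\big).
\]
The term with $m=2$ vanishes, as $\sigma_1=e_1=1$ and $\sigma_2=2$.  For
$m\ge3$, replace $e_{m-1}$ by $e_m$, which is no larger, and maximize the
resulting quadratic in $e_m$.  The term is then at most
\[
  \frac{(\sigma_m-\sigma_{m-1})^2}{4\sigma_{m-1}}
  =\frac{3\sigma_m}{4(\sigma_m+\sigma_{m-1})}
    \Big(\frac1{\sigma_{m-1}}-\frac1{\sigma_m}\Big)
  \le\frac12\Big(\frac1{\sigma_{m-1}}-\frac1{\sigma_m}\Big),
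\]
where we used $\sigma_m^2-\sigma_{m-1}^2=3$ and $\sigma_m\le2\sigma_{m-1}$.
These bounds telescope to at most $1/(2\sigma_2)=1/4$.
\end{proof}

For digital goods, the gain is a constant fraction of the revenue only if
one agent's target value is too.  Indeed $\sum_mc_m=\tv_1$ and
$\sum_mmc_m=\EFO(\tvs)$, so \eqref{e:upper}, Lemma~\ref{l:parking}, and the
Cauchy--Schwarz inequality give
\[
  \OPT(\tvs)\le\sum_mc_m\big(m+\sqrt{3m}\big)
  \le\EFO(\tvs)+\sqrt{3\tv_1\EFO(\tvs)} .
\]
We do not know whether $9/4$ can be lowered to $2$ in general environments.

Finally, Theorem~\ref{t:general} bears on the choice of benchmark.
\citet{DHY12} justify the envy-free benchmark in matroid permutation and
position environments by comparison with Bayesian optimal auctions, and
remark that they have no formal justification for general downward-closed
permutation environments.  The following one uses no prior: up to a
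constant factor, no attainable symmetric monotone benchmark is larger.

\begin{corollary}
Fix a downward-closed permutation environment.  Let $f$ be a symmetric
function of the values that is non-decreasing in each of them, and suppose
that some mechanism earns at least $f(\vals)/\beta$ on every profile.  Then
$f(\vals)\le\frac94\beta\EFO(\vals)$ for every $\vals$.  In ordinal
environments $\frac94$ can be replaced by $\frac{2n}{n+1}$, which is best
possible for digital goods.
\end{corollary}

\begin{proof}
Sort $\vals$ and regard it as a target.  The mechanism earns at least
$f(\vals)/\beta$ on every profile that dominates it, so
$f(\vals)\le\beta\OPT(\vals)$ and Theorem~\ref{t:general} applies.  For
tightness, let $f$ be $2n/(n+1)$ on the profiles that dominate
$(1,\frac12,\dots,\frac1n)$ and zero elsewhere.  By Lemma~\ref{l:ope} it is
attained with $\beta=1$.
\end{proof}

\end{document}
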